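# ON THE INADMISSIBILITY OF EQUIVARIANT ESTIMATES OF A PROBABILITY DENSITY FUNCTION

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Suppose that a probability density $f$ on $\mathbb R^d$ is to be estimated from $n$ independent observations, and that the answer is not to depend on the origin or the unit of measurement. Which estimate should be used?

Parzen [18] studied, for $d=1$, the large class of estimates

$$f_n(x)=\frac1{nh^d}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big),\tag{0.1}$$

and left open the choice among them. Many other estimates have been proposed since. Two natural requirements on such a choice are *equivariance* (the estimate follows a change of origin and unit in the data) and *admissibility* (no other estimate is as good at every density and better at some). We show that these requirements conflict, whatever the method of estimation and whatever the sample size.

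For Kullback–Leibler risk, in every dimension, any equivariant estimate which is itself a density is beaten by a single competitor *at every density where its risk is finite*. The same holds for mean integrated squared error and square integrable densities, if the estimate is positive or does not place nearly all its mass arbitrarily far from the data (condition (1.4)). For $d\ge3$, equivariance under translations alone has the same effect, except that for squared error we assert strict improvement only when the density or the estimate is positive almost everywhere. For $d\le2$, on the other hand, we construct an estimate which is translation equivariant, and is admissible and consistent for squared error. We do not determine the size of the improvement, and the competitor is not given in a form suited to computation.

The closest earlier results are parametric, and descend from Stein [19], [20] and Brown [3]. Under Kullback–Leibler risk, the best equivariant estimate of a normal density is inadmissible when the variance is known and $d\ge3$ (Komaki [14]), though not when $d\le2$ (Brown, George and Xu [7]). It is also inadmissible when the variance is unknown (Kato [13], Boisbunon and Maruyama [2]). Komaki [15] obtained asymptotic improvements in regular location-scale families. Kubokawa, Marchand and Strawderman [16] treated squared error for normal location families and their scale mixtures. In these papers the competitor is built for a given family. Our competitor does not use a family, and so its existence implies finite sample inadmissibility in arbitrary families, without smoothness or moment conditions (Corollary 1A).

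In the nonparametric problem, Cline [8] determined the kernels which cannot be improved by another kernel. Related results are those of Brown and Farrell [6] on linear estimates of Poisson means, and of Brown [5] on estimates of a distribution function that are invariant under monotone transformations.

Our methods have three sources. The connection of admissibility with recurrence is due to Brown [4] and Eaton [9]. The device of comparing procedures on each set of $n+1$ points, by leaving out one point at a time, is familiar in learning theory (Haussler, Littlestone and Warmuth [12]). The study of a quadratic form through sequences on which it tends to zero follows the theory of Schrödinger operators (Pinchover and Tintarev [17]).

**1. Equivariant estimates and their risks.** Let $X=(X_1,\dots,X_n)$ consist of independent observations with density $f$. An *estimate* is a real Borel function $\delta(x\mid X)$. It is *proper* if $\delta(\cdot\mid X)$ is a probability density for almost every $X$. The Kullback–Leibler risk of a proper estimate is

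$$J(\delta,f)=E\int f(x)\log\frac{f(x)}{\delta(x\mid X)}\,dx.\tag{1.1}$$

The mean integrated squared error is

$$R(\delta,f)=E\,\|\delta(\cdot\mid X)-f\|^2,\tag{1.2}$$

where $\|\cdot\|$ denotes the $L^2$ norm. Whenever $R$ is discussed, $f$ and almost all $\delta(\cdot\mid X)$ are assumed square integrable.

Write $g=(\theta,\sigma)$ for the map $x\mapsto\theta+\sigma x$, applied to a sample point by point. *In Sections 1–4, $G$ is one of the following groups:*

(a) the location-scale group, $\theta\in\mathbb R^d$, $\sigma>0$, with $d\ge1$;

(b) the translation group, $\theta\in\mathbb R^d$, $\sigma=1$, with $d\ge3$.

An estimate is *equivariant* if

$$\delta(gx\mid gX)=\sigma^{-d}\,\delta(x\mid X)\qquad\text{for all }g\in G,\ x,\ X.\tag{1.3}$$

An estimate left undefined on an invariant null set of samples, such as those with ties, is put equal to zero there.

THEOREM 1A. *Kullback–Leibler risk. Let $\delta$ be proper and equivariant. Then there is a proper estimate $\delta^*$ such that*

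$$J(\delta^*,f)<J(\delta,f)$$

*for every density $f$ with $J(\delta,f)<\infty$.*

For squared error a condition is needed. Let $r(X)=1+\max_j|X_j|$ and $\delta_+=\max(\delta,0)$. The condition is that, for some $M\ge1$ and $c>0$,

$$\int_{|x|\le Mr(X)}\delta_+(x\mid X)\,dx\ge c\qquad\text{for almost every }X.\tag{1.4}$$

THEOREM 1B. *Mean integrated squared error. Let $\delta$ be equivariant, and suppose that $\delta$ either is positive almost everywhere or satisfies* (1.4). *Then there is an estimate $\delta^*$, proper if $\delta$ is proper, such that*

$$R(\delta^*,f)\le R(\delta,f)\qquad\text{for all }f.$$

*In case* (a) *the inequality is strict at every $f$ with $R(\delta,f)<\infty$. In case* (b) *it is strict at such an $f$ provided that $f$ or $\delta$ is positive almost everywhere.*

An estimate whose risk is infinite everywhere is beaten by one which ignores the data. Thus Theorem 1A, and case (a) of Theorem 1B, always give inadmissibility. Case (b) of Theorem 1B gives it as soon as the risk is finite at one positive density.

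Here are some estimates to which case (a) applies. Any procedure at all becomes equivariant if it is applied to standardized data and the result is transformed back. The estimate (0.1) is equivariant whenever the bandwidth obeys $h(gX)=\sigma h(X)$. It satisfies (1.4) if $K$ is integrable with integral one and $h(X)$ is at most a fixed multiple of the diameter of the sample. Every proper estimate carried by the convex hull of the sample satisfies (1.4); the log-concave maximum likelihood estimate is an example. With a nonrandom bandwidth, (0.1) falls under case (b) when $d\ge3$.

Since the improvement is strict at every density of finite risk, it survives any restriction of the model.

COROLLARY 1A. *Let $\mathcal F$ be any class of densities. A proper equivariant estimate whose Kullback–Leibler risk is finite somewhere in $\mathcal F$ is inadmissible within $\mathcal F$. In particular, in every location-scale family, and in every location family with $d\ge3$, a best equivariant estimate of finite risk is strictly beaten at all parameter values. In case* (a) *the same statements hold for squared error, under the hypothesis of Theorem* 1B.

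The second assertion shows that $\delta^*$ cannot in general be equivariant.

REMARK. The hypothesis of Theorem 1B cannot simply be dropped, because the equivariant estimate $0$ is admissible. To see this, suppose that $R(\delta,f)\le\|f\|^2$ for all $f$. Then $E\|\delta\|^2\le2\|f\|\,E\|\delta\|$, and so $E\|\delta\|^2\le4\|f\|^2$. Take $f=tf_0+(1-t)f_L$, where $f_0$ is normal and $f_L$ is uniform on a cube of side $L$. The conditional mean of $\|\delta\|^2$, given that exactly $k$ observations come from $f_0$, does not depend on $t$ and stays bounded as $L\to\infty$. Along a subsequence these means have limits $e_k$. With $\pi_k(t)$ the binomial probabilities,

$$\sum_k\pi_k(t)e_k\le2t\|f_0\|\sum_k\pi_k(t)e_k^{1/2}.$$

If $k$ were the least index with $e_k>0$, the two sides would have orders $t^k$ and $t^{k+1}$ as $t\to0$. Hence $e_n=0$, and $\delta=0$ almost everywhere.

**2. A method of improving an estimate.** In this section equivariance is not assumed. Let $\delta$ be nonnegative and symmetric in $X_1,\dots,X_n$. We treat the two risks together by putting $p=1$ for $J$ (when $\delta$ is proper) and $p=2$ for $R$.

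Let $N=n+1$, and let $\Omega$ be the space of all $z=(z_0,\dots,z_n)$, $z_i\in\mathbb R^d$, with Lebesgue measure. Let $z^i$ be $z$ with $z_i$ omitted. For any function $F(x\mid X)$ we write $F_i(z)=F(z_i\mid z^i)$. Let $X_0$ be a further independent observation, and $Z=(X_0,X)$. By exchangeability, whenever $R(\delta,f)$ is finite,

$$R(\delta,f)=E\|\delta(\cdot\mid X)\|^2-2E\Big[\frac1N\sum_{i=0}^n\delta_i(Z)\Big]+\|f\|^2.\tag{2.1}$$

To lower $R$ for all $f$ at once, it is therefore enough to raise $\sum_i\delta_i(z)$ without raising $\|\delta(\cdot\mid X)\|$. Similarly, to lower $J$ it is enough to raise $\sum_i\log\delta_i(z)$ while keeping the estimate proper.

We work on the set

$$W=\{z\in\Omega:\ \delta_i(z)>0\text{ for }i=0,\dots,n\}.$$

For $z=(x,X)\in W$ define

$$a(x\mid X)=\frac{\delta(x\mid X)^p}{\int\delta(y\mid X)^p\,1_W(y,X)\,dy},\qquad w(x\mid X)=\frac{\delta(x\mid X)^{p-1}}{N^{-1}\sum_i\delta_i(z)^{p-1}}.\tag{2.2}$$

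Put $a=w=0$ off $W$, and put $a=0$ when its denominator is zero or infinite. By Fubini's theorem all the $a_i$ and $w_i$ are positive almost everywhere on $W$. For each $X$ the function $a(\cdot\mid X)$ is either a probability density or zero, and $N^{-1}\sum_iw_i=1$ on $W$.

For functions $\varphi$ which vanish off $W$, define

$$B_i\varphi(z^i)=\int(a_iw_i)^{1/2}\varphi\,dz_i,\qquad S\varphi=\frac1N\sum_{i=0}^n(a_iw_i)^{1/2}B_i\varphi.\tag{2.3}$$

These formulas make sense for all $\varphi\ge0$. By the Schwarz inequality each $B_i$ is also a bounded operator from $L^2(W)$ to $L^2(\mathbb R^{nd})$, and $S=N^{-1}\sum_iB_i^*B_i$. Expanding the squares gives

$$q(\varphi):=\langle\varphi,\varphi-S\varphi\rangle=\frac1N\sum_{i=0}^n\big\|w_i^{1/2}\varphi-a_i^{1/2}B_i\varphi\big\|^2.\tag{2.4}$$

Thus $S$ is self-adjoint and $0\le S\le I$. It preserves nonnegativity and commutes with permutations of $z_0,\dots,z_n$.

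THEOREM 2A. *A criterion for inadmissibility. Suppose that there is a symmetric function $u$ on $W$ with*

$$0<u<\infty,\qquad Su<u\qquad\text{almost everywhere on }W.\tag{2.5}$$

*Define $\delta^*=\delta$ off $W$, and on $W$ define*

$$\delta^*=\delta\,\rho^{1/p},\qquad\rho(x\mid X)=\Big\{\frac{w(x\mid X)}{a(x\mid X)}\Big\}^{1/2}\frac{u(x,X)}{B_0u(X)}.\tag{2.6}$$

*If $p=1$, then $\delta^*$ is proper, and $J(\delta^*,f)<J(\delta,f)$ whenever the latter is finite. If $p=2$, then $R(\delta^*,f)\le R(\delta,f)$ for all $f$, with strict inequality whenever $R(\delta,f)<\infty$ and $P[Z\in W]>0$.*

PROOF. By (2.5) and Fubini's theorem, $0<B_iu<\infty$ almost everywhere on $W$. Hence (2.6) defines $\delta^*$ outside a null set, on which we put $\delta^*=\delta$. From the definitions and the symmetry of $u$ we obtain two identities:

$$\int a\rho\,dx=1,\qquad\frac1N\sum_i\frac{w_i}{\rho_i}=\frac{Su}{u}<1.\tag{2.7}$$

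The first holds for almost every $X$ whose section of $W$ has positive measure. The second holds almost everywhere on $W$. The first shows that

$$\int\delta^*(x\mid X)^p\,dx=\int\delta(x\mid X)^p\,dx\qquad\text{for almost every }X.\tag{2.8}$$

Let $p=2$. Apply Jensen's inequality to $t^{-1/2}$, with weights $w_i/N$. Almost everywhere on $W$,

$$\frac{\sum_i\delta_i^*}{\sum_i\delta_i}=\frac1N\sum_iw_i\rho_i^{1/2}\ge\Big(\frac{Su}u\Big)^{-1/2}>1.$$

Off $W$ the two sums agree. The assertion follows from (2.1) and (2.8).

Let $p=1$. By (2.8), $\delta^*$ is proper. If $J(\delta,f)<\infty$, then $\log\{f(X_0)/\delta_0(Z)\}$ is integrable. In particular $\delta_0(Z)>0$ almost surely, and by exchangeability $P[Z\in W]=1$. Since now $w_i=1$, (2.7) gives $\rho_i\ge1/N$, so that $E\log\rho_i(Z)$ is well defined. By Jensen's inequality,

$$J(\delta,f)-J(\delta^*,f)=E\Big[\frac1N\sum_i\log\rho_i(Z)\Big]\ge E\log\frac{u(Z)}{Su(Z)}>0.\qquad\blacksquare$$

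**3. Consequences of equivariance.** In this section we show that equivariance forces the existence of a function $u$ satisfying (2.5). We begin with an inequality on the group.

Let $dg$ be right invariant measure on $G$. It is $d\theta\,dt$, with $\sigma=2^t$, in case (a), and $d\theta$ in case (b). For $\gamma\in G$ the operator $T_\gamma\Phi(g)=\Phi(g\gamma)$ is an isometry of $L^2(G)$.

LEMMA 3a. *There are elements $\gamma_1,\dots,\gamma_m$ of $G$, a positive function $\omega$ on $G$, and a constant $C$, such that for all $\Phi\in L^2(G)$*

$$\Big(\int\omega\,|\Phi|\,dg\Big)^2\le C\sum_{l=1}^m\|\Phi-T_{\gamma_l}\Phi\|^2.\tag{3.1}$$

REMARK. This is a form of the classical transience of random walks on these groups (see [11]). We include a direct proof.

PROOF. Call the sum on the right $\mathcal E$. It does not increase if $\Phi$ is replaced by $|\Phi|$, so we may assume $\Phi\ge0$. Let $\Psi$ be the unitary Fourier transform of $\Phi$ in the variable $\theta$.

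In case (b), take the translations by the first three unit vectors, and $\omega(\theta)=e^{-|\theta|^2/2}$. Then $\mathcal E=\int\kappa|\Psi|^2d\xi$, where $\kappa(\xi)=4\sum_{l\le3}\sin^2(\xi_l/2)$. Hence

$$\Big(\int\omega\Phi\Big)^2\le\mathcal E\int\frac{\omega(\xi)^2}{\kappa(\xi)}\,d\xi.$$

The last integral is finite, because $1/\kappa$ is a periodic function of three variables which is integrable over a period.

In case (a), take the translation by the first unit vector and the dilation by 2. Then $\mathcal E=\iint H\,d\xi\,dt$, where

$$H(\xi,t)=4\sin^2(2^{t-1}\xi_1)\,|\Psi(\xi,t)|^2+|\Psi(\xi,t+1)-\Psi(\xi,t)|^2.$$

For $\xi_1\ne0$ let $j=j(\xi,t)$ be the integer with $1\le2^{t+j-1}|\xi_1|<2$. Then $|j|\le2+|t|+|\log_2|\xi_1||$ and $4\sin^2(2^{t+j-1}\xi_1)\ge1$. Pass from $t$ to $t+j$ in unit steps and use the Schwarz inequality. This gives

$$|\Psi(\xi,t)|^2\le(1+|j|)\,\bar H(\xi,t),\qquad\bar H(\xi,t)=\sum_{l=-\infty}^\infty H(\xi,t+l).$$

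With $\omega(\theta,t)=e^{-(|\theta|^2+t^2)/2}$ it follows that

$$\Big(\int\omega\Phi\Big)^2\le\iint\omega\,(1+|j|)\,d\xi\,dt\ \iint\omega\bar H\,d\xi\,dt.$$

The first factor is finite, since $\log|\xi_1|$ is locally integrable. The second is at most a constant times $\mathcal E$, since $\sum_l\omega(\xi,t+l)$ is bounded. $\blacksquare$

For the rest of the section, let $\delta$ be as in Section 2 and also equivariant, and let $W$ have positive measure. Then $W$ is invariant under $G$, and

$$w_i(gz)=w_i(z),\qquad a_i(gz)=\sigma^{-d}a_i(z).\tag{3.2}$$

We shall restrict functions on $\Omega$ to orbits of $G$. For a Borel function $F$ on $\Omega$ and $s\in\Omega$, define a function on $G$ by

$$F^s(g)=\sigma^{nd/2}F(gs).$$

Let $\tau(z)=(z_0,|z_1-z_0|)$ in case (a), and $\tau(z)=(z_0,1)$ in case (b). Outside an invariant null set, $\tau(z)\in G$ and $\tau(gz)=g\tau(z)$. Choose a positive probability density $\beta_0$ on $G$ and put $\beta=\beta_0\circ\tau$. By right invariance, $\int\beta(gz)\,dg=1$. Inversion carries $dg$ into $\sigma^{-d}dg$, so the substitution $z=gs$ gives

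$$\int_\Omega\beta(s)\,\|F^s\|^2\,ds=\int_\Omega F(z)^2\int_G\beta(g^{-1}z)\,\sigma^{-d}\,dg\,dz=\|F\|^2.\tag{3.3}$$

The next lemma is the main step of the paper.

LEMMA 3b. *If $\varphi_k\in L^2(W)$ and $q(\varphi_k)\to0$, then $\varphi_k\to0$ in measure on every set of finite measure.*

PROOF. It suffices to show that every subsequence has a further subsequence tending to zero. We may therefore assume $\sum_kq(\varphi_k)<\infty$. Choose finite Borel versions of $\varphi_k$, vanishing off $W$, and finite Borel versions $\mu_{ik}(z^i)$ of $B_i\varphi_k$. At every point of $\Omega$ define

$$e_{ik}=w_i^{1/2}\varphi_k-a_i^{1/2}\mu_{ik}.$$

Let $W_0$ be the set of $s\in W$ such that all $a_i(s)$ and $w_i(s)$ are positive, all $\varphi_k^s$ belong to $L^2(G)$, and $\|e_{ik}^s\|\to0$ as $k\to\infty$ for every $i$. By (2.4) and (3.3), almost every point of $W$ is in $W_0$.

For $s,y\in W_0$ write $s\sim y$ if there is a constant $\lambda>0$, not depending on $k$, such that

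$$\|\varphi_k^s-\lambda\varphi_k^y\|\to0.$$

This is an equivalence relation.

*Points of $W_0$ which differ in only one coordinate are equivalent.* Indeed, by (3.2),

$$\Big\{\frac{w_i(s)}{a_i(s)}\Big\}^{1/2}\varphi_k^s(g)-\frac{e_{ik}^s(g)}{a_i(s)^{1/2}}=\sigma^{(n-1)d/2}\mu_{ik}(gs^i).$$

The right side does not involve $s_i$, and the second term on the left tends to zero in $L^2(G)$.

*Almost every $s\in W$ is equivalent to all points of a set of positive measure.* For $j=0,\dots,n$, let $W_{j+1}$ consist of those $z\in W_0$ which are carried into $W_j$ by replacing $z_j$ by $x$, for a set of values $x$ of positive measure. By Fubini's theorem almost every point of $W_j$ lies in $W_{j+1}$. Hence almost every $s\in W$ lies in $W_{n+1}$. Starting from such an $s$, replace the coordinates numbered $n,n-1,\dots,0$ in turn, so as to pass through $W_n,W_{n-1},\dots,W_0$. By Fubini's theorem again, the set $A$ of possible end points has positive measure in $\Omega$. Every point of $A$ is equivalent to $s$.

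Fix such an $s$, and replace $A$ by a bounded subset of positive measure. The measure of $A\cap\gamma^{-1}A$ is continuous in $\gamma$. So for every $\gamma$ in a neighborhood of the identity there is a $y$ with $y\in A$ and $\gamma y\in A$. Now $\varphi_k^{\gamma y}$ is a positive multiple of $T_\gamma\varphi_k^y$, the factor depending only on $\gamma$. Since $s\sim\gamma y$ and $s\sim y$, and $T_\gamma$ is an isometry, there is a $\lambda>0$ with

$$\|\varphi_k^s-\lambda T_\gamma\varphi_k^s\|\to0.$$

We know nothing about $\lambda$ or about the size of $\|\varphi_k^s\|$. But for any linear isometry $T$,

$$\|\Phi-\lambda T\Phi\|^2=(1-\lambda)^2\|\Phi\|^2+\lambda\|\Phi-T\Phi\|^2.$$

Therefore

$$\|\varphi_k^s-T_\gamma\varphi_k^s\|\to0.\tag{3.4}$$

The elements $\gamma$ satisfying (3.4) form a subgroup which contains a neighborhood of the identity. As $G$ is connected, (3.4) holds for all $\gamma\in G$. Lemma 3a now shows that $\int\omega|\varphi_k^s|\,dg\to0$. This holds for almost every $s\in W$, and trivially for $s\notin W$.

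Finally, fix a positive $\psi\in L^2(\Omega)$ and put $F_k=\min(|\varphi_k|,\psi)$. For almost every $s$, dominated convergence on $G$ gives $\|F_k^s\|\to0$, while $\|F_k^s\|\le\|\psi^s\|$. By (3.3) and dominated convergence on $\Omega$, $\|F_k\|\to0$. $\blacksquare$

THEOREM 3A. *If $\delta$ is nonnegative, symmetric and equivariant, and $W$ has positive measure, then there is a symmetric function $u$ satisfying* (2.5).

PROOF. We first find a symmetric $\eta\in L^2(W)$, positive almost everywhere on $W$, such that

$$\langle\eta,\varphi\rangle^2\le q(\varphi)\qquad\text{for all nonnegative }\varphi\in L^2(W).\tag{3.5}$$

The argument for this is a known one (see Yan [21]). Let $Q$ be a probability measure on $W$ with a bounded positive density $\pi$. The set

$$\mathcal C=\{\varphi\in L^2(W):\varphi\ge0,\ q(\varphi)\le1\}$$

is convex. For each integer $j\ge1$ there is a $c_j>0$ such that $Q[\varphi>c_j]\le1/j$ for all $\varphi\in\mathcal C$. Otherwise we could choose $\varphi_k\in\mathcal C$ with $Q[\varphi_k>k]>1/j$, and the sequence $\varphi_k/k$ would contradict Lemma 3b.

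The functions $\zeta$ with $0\le\zeta\le1$ and $\int\zeta\,dQ\ge1-1/j$ form a convex, weakly compact subset of $L^2(Q)$. For each $\varphi\in\mathcal C$ one of them, the indicator of $\{\varphi\le c_j\}$, satisfies $\int\zeta\varphi\,dQ\le c_j$. By the minimax theorem a single member $\zeta_j$ does so for all $\varphi\in\mathcal C$. The function

$$\eta_0=\pi\sum_{j\ge1}2^{-j}\zeta_j/(1+c_j)$$

is square integrable and positive almost everywhere on $W$, and $\langle\eta_0,\varphi\rangle\le1$ on $\mathcal C$. Let $\eta$ be the minimum of $\eta_0$ over all permutations of its arguments. Then (3.5) follows by homogeneity.

For $0<t<1$ let $u_t=\sum_{k\ge0}t^kS^k\eta$. This is a nonnegative symmetric element of $L^2(W)$, and $u_t-tSu_t=\eta$. Since $S\ge0$, (3.5) gives

$$\langle\eta,u_t\rangle^2\le q(u_t)\le\langle u_t,u_t-tSu_t\rangle=\langle\eta,u_t\rangle.$$

Hence $\langle\eta,u_t\rangle\le1$. As $t\uparrow1$, the functions $u_t$ increase to a symmetric $u$ with $\int\eta u\le1$, so that $u$ is finite almost everywhere. By monotone convergence $u=\eta+Su$, which proves (2.5). $\blacksquare$

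**4. Inadmissibility.** We can now prove the theorems of Section 1.

PROOF OF THEOREM 1A. Replace $\delta$ by the average of $\delta_+$ over all orderings of the sample. This estimate is proper and equivariant, and by convexity its risk is no larger. If its set $W$ is null, its risk is infinite for every $f$, as we saw in the proof of Theorem 2A, and there is nothing to prove. Otherwise apply Theorems 3A and 2A with $p=1$. $\blacksquare$

For squared error, a null set $W$ is a real possibility. It occurs for every estimate carried by the convex hull of the sample. In that case a direct improvement is available.

LEMMA 4a. *Let $\delta$ be nonnegative and symmetric, let it satisfy* (1.4), *and let $W$ be null. Then there is an estimate $\delta^*$ with $R(\delta^*,f)<R(\delta,f)$ whenever the latter is finite.*

PROOF. Write $r=r(X)$, let $r(z)=1+\max_i|z_i|$ for $z\in\Omega$, and let $V$ be the volume of the unit ball. For small $\epsilon>0$ put $t=2V\epsilon^2/c$, and define

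$$\delta^*(x\mid X)=\begin{cases}\epsilon\,r(x,X)^{-d},&\delta(x\mid X)=0,\\ \{\delta(x\mid X)-tr^{-d}\}_+,&\delta(x\mid X)>0,\ |x|\le Mr,\\ \delta(x\mid X),&\text{otherwise.}\end{cases}$$

The first change raises the squared norm by at most

$$\epsilon^2\int\max(r,|x|)^{-2d}\,dx=2V\epsilon^2r^{-d}=tc\,r^{-d}.$$

For $y,b\ge0$ we have $y^2-(y-b)_+^2\ge2by-b^2$. Hence by (1.4) the second change lowers the squared norm by at least $(2tc-t^2VM^d)r^{-d}$. This is at least $tc\,r^{-d}$ when $\epsilon$ is small. Thus $\|\delta^*(\cdot\mid X)\|\le\|\delta(\cdot\mid X)\|$ for almost every $X$.

For almost every $z$ some $\delta_i(z)$ is zero, and that term is raised by $\epsilon r(z)^{-d}$. Another term $\delta_j(z)$ is lowered only if $|z_j|\le Mr(z^j)$, and then $r(z)\le2Mr(z^j)$. Therefore

$$\sum_i\{\delta_i^*(z)-\delta_i(z)\}\ge\{\epsilon-nt(2M)^d\}\,r(z)^{-d}.$$

The right side is positive for small $\epsilon$, and (2.1) completes the proof. $\blacksquare$

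LEMMA 4b. *If $\delta$ is proper and $\delta'$ is any estimate, there is a proper estimate $\delta''$ with $R(\delta'',f)\le\frac12\{R(\delta,f)+R(\delta',f)\}$ for all $f$.*

PROOF. Fix $X$ and put $D=\|\delta-\delta'\|^2$. If $D=0$, take $\delta''=\delta$. Otherwise let $\bar\delta$ be the projection of $(\delta+\delta')/2$ on the set of nonnegative square integrable functions with integral at most one. This set is closed and convex and contains $f$, so that

$$\|\bar\delta-f\|^2\le\tfrac12\|\delta-f\|^2+\tfrac12\|\delta'-f\|^2-D/4.$$

Obtain $\delta''$ by spreading the missing mass $1-\int\bar\delta$ uniformly over the cube of volume $v=12/D$ centered at the origin. This raises the squared error by at most $2/v+1/v=D/4$. All these operations are measurable in $X$. $\blacksquare$

PROOF OF THEOREM 1B. By Lemma 4b it suffices to find an improvement which need not be proper. Replace $\delta$ by the average of $\delta_+$ over all orderings of the sample. The hypotheses are preserved and the risk does not increase.

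If $W$ is null, then $\delta$ is not positive almost everywhere. So (1.4) holds, and Lemma 4a applies.

If $W$ has positive measure, apply Theorems 3A and 2A with $p=2$. It remains to check that $P[Z\in W]>0$. This is clear when $f$ or $\delta$ is positive almost everywhere, which settles case (b). In case (a), choose a ball $U$ such that $W$ occupies a positive fraction of $U^N$. By invariance, $W$ occupies the same fraction of $U'^N$ for every ball $U'$. Let $U'$ shrink to a point of density of the set $\{f>0\}$. The fraction of $U'^N$ occupied by $\{f>0\}^N$ tends to one. Hence $W\cap\{f>0\}^N$ has positive measure, and $P[Z\in W]>0$. $\blacksquare$

**5. Admissible estimates in one and two dimensions.** The restriction $d\ge3$ in case (b) cannot be removed. For Theorem 1A this follows from the normal example in [7]. For squared error we now give an example which is also consistent at every square integrable density.

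Fix $h>0$, and divide $\mathbb R^d$ into the cubes $I_j=h(j+[0,1)^d)$, $j\in\mathbb Z^d$. Choose $\alpha_j>0$ with $\sum\alpha_j=1$ and $\sum\alpha_j|j|^2<\infty$. Let $(P_j)$ have the Dirichlet distribution with parameters $(\alpha_j)$ (Ferguson [10]), and let $f_{\theta,P}$ be the density equal to $P_j/h^d$ on $\theta+I_j$. For fixed $\theta$, the marginal density of the sample is $m_0(X-\theta)$, where

$$m_0(X)=E_P\prod_{i=1}^nf_{0,P}(X_i)>0.$$

If $n_j(\theta)$ observations lie in $\theta+I_j$, the posterior mean of the density, for fixed $\theta$, is

$$\delta_\theta(x\mid X)=\frac{n_j(\theta)+\alpha_j}{(n+1)h^d},\qquad x\in\theta+I_j.$$

We average these histograms over $\theta$:

$$\delta(x\mid X)=\frac1{m(X)}\int\delta_\theta(x\mid X)\,m_0(X-\theta)\,d\theta,\qquad m(X)=\int m_0(X-\theta)\,d\theta.\tag{5.1}$$

Since $f_{0,P}\le h^{-d}$, we have $0<m(X)\le h^{-(n-1)d}$. The estimate (5.1) is proper, positive and translation equivariant.

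THEOREM 5A. *Admissibility and consistency. For every $n$ and $h$, the estimate* (5.1) *is admissible for mean integrated squared error if and only if $d\le2$. In every dimension, if $h\to0$ and $nh^{2d}\to\infty$, then $R(\delta,f)\to0$ for every square integrable density $f$.*

PROOF. Since $\|\delta_\theta\|^2\le h^{-d}$, the risk is always finite. So for $d\ge3$ the estimate is inadmissible by Theorem 1B.

For $d\le2$ we use the method of Blyth [1], with an inequality of the kind used by Eaton [9]. Let $v(\theta)$ be a Lipschitz function with compact support, equal to one on the unit ball. Give $\theta$ the finite prior measure $v^2d\theta$, independently of $P$. Let $E_X$ and $\operatorname{Var}_X$ refer to the probability density $m_0(X-\theta)/m(X)$ in $\theta$. The marginal density of the sample and the Bayes estimate are

$$m_v=m\,E_X[v^2],\qquad\delta^v=E_X[v^2\delta_\theta]/E_X[v^2].$$

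The integrated risk of any estimate $\delta'$ exceeds that of $\delta^v$ by $\int m_v\|\delta'-\delta^v\|^2dX$.

With $\theta'$ an independent copy of $\theta$,

$$E_X[v^2]\,(\delta^v-\delta)=\tfrac12E_X\big[\{v(\theta)^2-v(\theta')^2\}(\delta_\theta-\delta_{\theta'})\big].$$

By the Schwarz inequality, the squared norm of the right side is at most $8h^{-d}E_X[v^2]\operatorname{Var}_X[v]$. Also $\operatorname{Var}_X[v]\le E_X\{v(\theta)-v(X_1)\}^2$. Let $Y$ have density $\alpha_j/h^d$ on $I_j$. Then

$$\int m_v\|\delta-\delta^v\|^2dX\le8h^{-d}\,E\!\int\{v(\theta)-v(\theta+Y)\}^2d\theta\le8h^{-d}\,E|Y|^2\,\|\nabla v\|^2.\tag{5.2}$$

Suppose that $R(\delta',f)\le R(\delta,f)$ for all $f$. Then the bound in (5.2) also holds for $\int m_v\|\delta'-\delta^v\|^2dX$. By the triangle inequality,

$$\int\Big\{\int_{|\theta|\le1}m_0(X-\theta)\,d\theta\Big\}\|\delta'-\delta\|^2dX\le32h^{-d}\,E|Y|^2\,\|\nabla v\|^2.$$

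Take $v=1$ for $|\theta|\le L$, $v=2-\log|\theta|/\log L$ for $L\le|\theta|\le L^2$, and $v=0$ beyond. For $d\le2$, $\|\nabla v\|\to0$ as $L\to\infty$. Hence $\delta'=\delta$ almost everywhere, and $\delta$ is admissible.

To prove consistency, note that $\|\delta-f\|\le\sup_\theta\|\delta_\theta-f\|$. Let $H_\theta$ be the ordinary histogram with cells $\theta+I_j$. Let $D_n$ be the largest absolute difference between the empirical and the true probability of a rectangle with sides parallel to the axes; as is well known, $ED_n=O(n^{-1/2})$. For every $\theta$,

$$\|\delta_\theta-H_\theta\|^2\le\frac{4h^{-d}}{(n+1)^2},\qquad\|H_\theta-EH_\theta\|^2\le2h^{-d}D_n,$$

$$\|EH_\theta-f\|^2\le2^d\sup_{y\in[-h,h]^d}\|f(\cdot+y)-f\|^2.$$

The second inequality bounds a squared $L^2$ norm by the product of the supremum and $L^1$ norms. The third is Jensen's inequality on each cell. All three bounds are free of $\theta$, and their expectations tend to zero. $\blacksquare$
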